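\documentclass{article}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{natbib,times,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\Gam}{Gamma}
\DeclareMathOperator{\Bet}{Beta}
\DeclareMathOperator{\CRM}{CRM}
\newcommand{\tail}{\overline\rho}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\title{\textbf{Double Power-law Behavior of Normalized\\
Completely Random Measures: A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ayed, Lee and Caron (2019) showed that sampling from a normalized, doubly
regularly varying completely random measure produces ranked frequencies with
two power-law regimes. We give a short, self-contained proof of their theorem.
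Both regimes follow from one cancellation lemma, proved in three lines from
monotonicity and the definition of regular variation. No concentration
inequality, asymptotic inversion theorem or uniform convergence theorem is
needed. The convergence of the ranked frequencies follows from a single
inequality, and holds in $\ell^1$.
\end{abstract}

\section{Introduction}

When the word frequencies of a corpus are plotted against their ranks on
logarithmic axes, the result is close to a straight line. In large corpora the
line bends, and frequent and rare words have different slopes
\citep{Gerlach2013}. \citet{Ayed2019} modeled this by normalizing a completely
random measure (CRM) whose tail L\'evy intensity $\tail$ is regularly varying
at both ends, with exponent $\alpha$ at zero and $\tau$ at infinity. Their main
result, Theorem~1, makes three assertions: the ranked sample frequencies
converge to the normalized ranked weights of the CRM; the small weights decay
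like $k^{-1/\alpha}$ in the rank $k$; and the ratios of the large weights have
beta limits, which correspond to a decay like $k^{-1/\tau}$.

\paragraph{Existing proofs.}
\citet{Ayed2019} treat the three assertions by three methods. The first is
quoted from \citet[Proposition 26]{Gnedin2007}. For the second, they control
the number of weights above a level by a Chernoff bound and the Borel--Cantelli
lemma, interpolate between levels, modify the weights into a probability
vector, and invert with \citet[Proposition 23]{Gnedin2007}. For the third they
follow \citet{Kevei2014}, who combine the inverse L\'evy representation with the
inversion theorem: the generalized inverse of a regularly varying function of
nonzero index is regularly varying. \citet{Ipsen2019} argue in the same way.
The shortest route to the second assertion that we could assemble from standard
results also starts from these two tools, and then needs the uniform
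convergence theorem to remove a random factor from the argument of the inverse.
For the two theorems, see \citet[Theorems 1.5.12 and 1.5.2]{Bingham1989}.

In this paper, we work with $\tail$ itself and need neither theorem. The ranked
weights of a CRM with L\'evy measure $\eta\rho$ satisfy
\[
\tail(w_{(k)})=\Gamma_k/\eta ,
\]
where the $\Gamma_k$ are the points of a unit-rate Poisson process.
Lemma~\ref{lem:cancel} says that near an end where $\tail$ is regularly varying
with exponent $a>0$, it can be cancelled from a ratio:
\[
\tail(x)/\tail(y)\to r\quad\Longrightarrow\quad (y/x)^a\to r .
\]
The small-weight regime is the case $r=\lim k/\Gamma_k=1$, and the large-weight
regime is the case $r=\Gamma_{k_1}/\Gamma_{k_1+k_2}$.

\paragraph{Origin of the ideas.}
The ingredients are classical, and the contribution is to reduce the whole
theorem to so few of them. The representation is due to \citet{Ferguson1972}.
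Its use with $\Gamma_k/k\to1$ is familiar for the stable process
\citep{Pitman1997}, and the coupling in $\eta$ is that of \citet{Kevei2014}.
Comparison by monotonicity, which proves Lemma~\ref{lem:cancel}, is a standard
device in the study of inverses; see \citet[Proposition 0.8]{Resnick1987} and
\citet{Buldygin2005} for closely related statements. The convergence of ranked
frequencies belongs to the theory of \citet{Kingman1978}, and our proof of it
adapts the argument of \citet{Scheffe1947}.

\section{Background on completely random measures}
\label{sec:background}

Let $\rho$ be a measure on $(0,\infty)$ with infinite mass and
$\int\min(1,w)\rho(dw)<\infty$, let $\eta>0$, and let $H$ be a non-atomic
probability distribution on a Polish space $\Theta$. The notation
$W\sim\CRM(\eta\rho,H)$ means that $W=\sum_k w_k\delta_{\theta_k}$, where the
pairs $(w_k,\theta_k)$ form a Poisson process with mean measure
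$\eta\rho(dw)H(d\theta)$. Almost surely (a.s.), the $\theta_k$ are distinct and
$0<W(\Theta)<\infty$. The ranked weights are
$w_{(1)}\geq w_{(2)}\geq\cdots$.

As in \citet[end of Section 3.2]{Ayed2019}, we take $\rho$ to have a density;
Remark~\ref{rem:atoms} removes this assumption. The tail L\'evy intensity
$\tail(x)=\rho((x,\infty))$ is then continuous and nonincreasing, with limits
$\infty$ at $0$ and $0$ at $\infty$. For $t>0$, put
$q(t)=\min\{x>0:\tail(x)\leq t\}$, so that
\begin{equation}\label{eq:q}
\tail(q(t))=t,\qquad\qquad q(t)>x\iff t<\tail(x).
\end{equation}
The equivalence shows that $q(t)\to0$ as $t\to\infty$, and that
$q(t)\to\infty$ as $t\to0$ if $\tail$ never vanishes. It also shows that the
nonincreasing map $t\mapsto q(t/\eta)$ sends Lebesgue measure on $(0,\infty)$
to $\eta\rho$.

Let $\Gamma_k=E_1+\cdots+E_k$, with independent standard exponential variables
$E_i$, be the points of a unit-rate Poisson process. The image of a Poisson
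process under a measurable map is Poisson, with the image mean measure
\citep[Theorem 5.1]{Last2017}. Hence $(q(\Gamma_k/\eta))_{k\ge1}$ has the law
of $(w_{(k)})_{k\ge1}$. To prove statements about this law, we may therefore
take
\begin{equation}\label{eq:rep}
w_{(k)}=q(\Gamma_k/\eta),\qquad\text{so that}\qquad
\tail(w_{(k)})=\Gamma_k/\eta,
\end{equation}
with the same sequence $(\Gamma_k)$ for every $\eta$.

\section{Regularly varying CRMs}

\subsection{Definition}

\begin{definition}[Regularly varying CRM]
Call a measurable function $\ell>0$ slowly varying if $\ell(ct)/\ell(t)\to1$ as
$t\to\infty$, for each $c>0$. The CRM is regularly varying at $0$ with exponent
$\alpha$, respectively at $\infty$ with exponent $\tau$, if
\[
\tail(x)\sim x^{-\alpha}\ell_1(1/x)\ \text{ as }x\to0,
\qquad\text{respectively}\qquad
\tail(x)\sim x^{-\tau}\ell_2(x)\ \text{ as }x\to\infty,
\]
with $\ell_1,\ell_2$ slowly varying. It is doubly regularly varying if both
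hold.
\end{definition}

In either case, writing $a$ for the exponent, the definition gives
\begin{equation}\label{eq:rv}
\tail(cx)/\tail(x)\to c^{-a}\qquad\text{for each fixed }c>0,
\end{equation}
as $x$ tends to the end in question.

\subsection{Properties}

The two propositions below describe the small and the large weights. They are
proved in Appendices~\ref{sec:small} and~\ref{sec:large}.

\begin{proposition}\label{prop:small}
Fix $\eta>0$, and let the CRM be regularly varying at $0$ with exponent
$\alpha>0$. Then $\ell_1^*(t)=t^{1/\alpha}q(t/\eta)$ is slowly varying, and
$w_{(k)}\sim k^{-1/\alpha}\ell_1^*(k)$ a.s.\ as $k\to\infty$.
\end{proposition}

\citet{Ayed2019} express $\ell_1^*$ through a de Bruijn conjugate.
Appendix~\ref{sec:bruijn} checks that the two expressions are asymptotically
equal.

\begin{proposition}\label{prop:large}
Let the CRM be regularly varying at $\infty$ with exponent $\tau>0$, and let
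$k_1,k_2\geq1$. Under the coupling \eqref{eq:rep},
\[
\frac{w_{(k_1+k_2)}^\tau}{w_{(k_1)}^\tau}\to
\frac{\Gamma_{k_1}}{\Gamma_{k_1+k_2}}\qquad\text{a.s.\ as }\eta\to\infty,
\]
and the limit has law $\Bet(k_1,k_2)$.
\end{proposition}

\section{Double power-law for normalized CRMs}

Given a discrete probability measure $P$, draw $X_1,X_2,\ldots$ independently
from $P$. Let $f_{n,(1)}\geq f_{n,(2)}\geq\cdots$ be the relative frequencies
of the distinct values among $X_1,\ldots,X_n$, followed by zeros. The next
proposition is proved in Appendix~\ref{sec:freq}.

\begin{proposition}\label{prop:freq}
Let $p_1\geq p_2\geq\cdots$ be the masses of the atoms of $P$, followed by
zeros if there are finitely many. Then
$\sum_{k}|f_{n,(k)}-p_k|\to0$ a.s.\ as $n\to\infty$.
\end{proposition}

We can now state the theorem.

\begin{theorem}[{\citealp[Theorem 1]{Ayed2019}}]\label{th:main}
Let $W\sim\CRM(\eta\rho,H)$ and $P=W/W(\Theta)$. Almost surely,
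\begin{equation}\label{eq:main1}
\left(f_{n,(1)},f_{n,(2)},\ldots\right)\to
\left(\frac{w_{(1)}}{W(\Theta)},\frac{w_{(2)}}{W(\Theta)},\ldots\right)
\qquad\text{as }n\to\infty,
\end{equation}
in $\ell^1$ and hence in each coordinate. Under regular variation at $0$ with
exponent $\alpha>0$,
\begin{equation}\label{eq:main2}
\frac{w_{(k)}}{W(\Theta)}\sim W(\Theta)^{-1}k^{-1/\alpha}\ell_1^*(k)
\qquad\text{a.s.\ as }k\to\infty.
\end{equation}
Under regular variation at $\infty$ with exponent $\tau>0$, for all
$k_1,k_2\geq1$,
\begin{equation}\label{eq:main3}
\frac{w_{(k_1+k_2)}^\tau}{w_{(k_1)}^\tau}\overset{d}{\to}\Bet(k_1,k_2)
\qquad\text{as }\eta\to\infty.
\end{equation}
\end{theorem}

Since the $\theta_k$ are distinct, $P$ has masses $p_k=w_{(k)}/W(\Theta)$, and
\eqref{eq:main1} is Proposition~\ref{prop:freq} applied conditionally on $W$.
Dividing by $W(\Theta)$ in Proposition~\ref{prop:small} gives
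\eqref{eq:main2}, and Proposition~\ref{prop:large} gives \eqref{eq:main3}.

\begin{remark}
The assumption that $H$ is non-atomic is implicit in \citet{Ayed2019}, because
\eqref{eq:main1} fails without it. If $H$ has an atom, then a.s.\ some weights
merge in $P$. Merging strictly increases the sum of the squared masses, so the
limit in Proposition~\ref{prop:freq} differs from the one in \eqref{eq:main1}.
Assertions \eqref{eq:main2} and \eqref{eq:main3} do not involve $H$.
\end{remark}

\section{Conclusion}

The two power-law regimes come from the same operation: cancelling $\tail$ in
the identity $\tail(w_{(k)})=\Gamma_k/\eta$, once near zero and once near
infinity. Beyond this, the proof needs only the Poisson mapping theorem, the
strong law of large numbers, dominated convergence, and the description of the
beta law as a ratio of gamma variables.

\appendix

\section{A lemma on regular variation}

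\begin{lemma}[Cancellation]\label{lem:cancel}
Suppose that \eqref{eq:rv} holds at $0$ (respectively, at $\infty$) with $a>0$.
Let $x_n,y_n>0$, with $x_n\to0$ (respectively, $x_n\to\infty$). If
$\tail(x_n)/\tail(y_n)\to r\in(0,\infty)$, then $(y_n/x_n)^a\to r$.
\end{lemma}

\begin{proof}
For each $c>0$, \eqref{eq:rv} gives $\tail(cx_n)/\tail(y_n)\to r/c^a$. If
$c^a>r$, this ratio is eventually below $1$, which forces $y_n<cx_n$ because
$\tail$ is nonincreasing. If $c^a<r$, it is eventually above $1$, which forces
$y_n>cx_n$. Hence $y_n/x_n\to r^{1/a}$.
\end{proof}

As the sequences are arbitrary, the lemma also applies to limits in a real
parameter.

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:small}}
\label{sec:small}

We have $q(t/\eta)\to0$ as $t\to\infty$. By \eqref{eq:q}, \eqref{eq:rep} and
the strong law of large numbers,
\[
\frac{\tail(q(k/\eta))}{\tail(w_{(k)})}=\frac{k}{\Gamma_k}\to1\quad\text{a.s.},
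\qquad\text{and}\qquad
\frac{\tail(q(t/\eta))}{\tail(q(ct/\eta))}=\frac1c\quad\text{for }c>0.
\]
Lemma~\ref{lem:cancel} turns the first relation into
$w_{(k)}\sim q(k/\eta)=k^{-1/\alpha}\ell_1^*(k)$ a.s. It turns the second into
$q(ct/\eta)/q(t/\eta)\to c^{-1/\alpha}$, which says that
$\ell_1^*(ct)/\ell_1^*(t)\to1$. \qed

\subsection{Proof of Proposition~\ref{prop:large}}
\label{sec:large}

Regular variation at $\infty$ implies that $\tail$ never vanishes, so
$w_{(k_1)}=q(\Gamma_{k_1}/\eta)\to\infty$ as $\eta\to\infty$. By
\eqref{eq:rep}, for every $\eta$,
\[
\frac{\tail(w_{(k_1)})}{\tail(w_{(k_1+k_2)})}
=\frac{\Gamma_{k_1}}{\Gamma_{k_1+k_2}},
\]
and Lemma~\ref{lem:cancel}, applied to each realization of $(\Gamma_k)$, gives
the convergence. The limit is $\Bet(k_1,k_2)$ because $\Gamma_{k_1}$ and
$\Gamma_{k_1+k_2}-\Gamma_{k_1}$ are independent, with laws $\Gam(k_1,1)$ and
$\Gam(k_2,1)$. \qed

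\subsection{Proof of Proposition~\ref{prop:freq}}
\label{sec:freq}

Let $\widehat p_{n,j}$ be the proportion of $X_1,\ldots,X_n$ equal to the $j$th
atom of $P$ (zero if there is no such atom). By the strong law, a.s.\
$\widehat p_{n,j}\to p_j$ for all $j$. The $k$th largest term of a sequence is
at least the smallest of its first $k$ terms, so
\[
f_{n,(k)}\geq\min_{j\leq k}\widehat p_{n,j}\to p_k .
\]
Thus $(p_k-f_{n,(k)})^+$ tends to $0$, and it is bounded by $p_k$. Since
$(f_{n,(k)})_k$ and $(p_k)_k$ both sum to $1$, dominated convergence gives
\[
\sum_k|f_{n,(k)}-p_k|=2\sum_k(p_k-f_{n,(k)})^+\to0 .
\]
This proves the proposition, and completes the proof of
Theorem~\ref{th:main}. \qed

\begin{remark}\label{rem:atoms}
The density of $\rho$ served only to give $\tail(q(t))=t$. For a general
$\rho$, the equivalence in \eqref{eq:q} still holds by right continuity, and so
does the representation $w_{(k)}=q(\Gamma_k/\eta)$. As $q(t)$ tends to an end
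where \eqref{eq:rv} holds, we have, for each $c\in(0,1)$,
\[
t\geq\tail(q(t))\sim c^a\,\tail(cq(t))>c^at .
\]
Hence $\tail(q(t))\sim t$. Lemma~\ref{lem:cancel} needs only limits of ratios,
so the proofs above apply to such $\rho$ as well.
\end{remark}

\section{The de Bruijn form of the slowly varying function}
\label{sec:bruijn}

Put $L=\ell_1^{1/\alpha}$, and let $L^\#$ be a de Bruijn conjugate of $L$. By
definition, $L^\#$ is slowly varying and satisfies
$L^\#(u)L(uL^\#(u))\to1$ as $u\to\infty$. Like every slowly varying function,
it also satisfies $uL^\#(u)\to\infty$
\citep[Proposition 1.3.6]{Bingham1989}. With $u=t^{1/\alpha}$ and
$x=1/(uL^\#(u))$, we therefore have $x\to0$ as $t\to\infty$, and
\[
\tail(x)\sim\left\{uL^\#(u)\,L(uL^\#(u))\right\}^\alpha\sim t
=\eta\,\tail(q(t/\eta)).
\]
Lemma~\ref{lem:cancel} gives $q(t/\eta)\sim\eta^{1/\alpha}x$, that is,
\[
\ell_1^*(t)\sim
\frac{\eta^{1/\alpha}}{\big(\ell_1^{1/\alpha}\big)^\#\big(t^{1/\alpha}\big)} .
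\]
This is the expression in \citet[Appendix B.3]{Ayed2019}, read with the
conjugate taken before evaluation at $t^{1/\alpha}$. It is written there for
$\eta=1$, or equivalently with $\eta$ absorbed into $\ell_1$.

\end{document}
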